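# Teaching Randomized Learners with Selective Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balbach and Zeugmann asked how their model of teaching randomized learners changes if the learner has a prior or chooses which examples to memorize, and how the information content of a sample should be measured. We answer these questions for halfspaces with $d$ parameters, over any finite domain and under any log-concave prior.

The main tool is a dimension-free correlation inequality. Under a log-concave measure, the Markov bounds of any number of nonnegative convex functions multiply as if the functions were independent. Consequently, examples that are uninformative one by one cannot be very informative together.

It follows that a selective memory of size $O(d+k\log(d+1))$, fed with random examples, can replace an optimal teacher for memory size $k$, on every target. We also show that greedy teachers lose exponentially less than the set cover bound allows, and we determine the worst-case trade-off between memory size and teaching time.

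*Key words:* Algorithmic teaching, selective memory, log-concave measures, correlation inequalities

## 1. Introduction

A student who may keep only one page of notes has to decide what goes on it. A teacher could dictate the best possible page. A student working alone can only keep what looks informative at the moment. This may fail badly, since several facts can be useless separately and decisive together. We ask when such a student can nevertheless do about as well as a teacher.

In the teaching dimension model of Goldman and Kearns [1] and Shinohara and Miyano [2], a learner that cannot store a whole teaching set cannot be taught. Balbach and Zeugmann [3] removed this obstacle by introducing a *randomized learner*. It remembers the last $\mu$ examples and, when contradicted, draws a random hypothesis consistent with them. They characterized optimal teachers with feedback for $\mu=1$ and $\mu=\infty$. They also showed that for $\mu=\infty$ the optimal teaching time over a class $\mathcal C$ is hard to approximate within $(\frac12-\epsilon)\ln|\mathcal C|$.

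Learners with priors or preferences were later studied by Singla *et al.* [4] and Chen *et al.* [5]. Learners that select the examples they store are well known in inductive inference [6, 7]. In optimization, Vaidya's cutting plane method [8] discards constraints of little importance.

At the end of [3], priors, selective memory, and the information content of samples are proposed for further study. We take up these topics through three questions.

(1) Is the information in a sample controlled by the information in its single examples?

(2) Can a learner find by itself a memory content as good as the one a teacher would choose?

(3) How does the teaching time depend on the memory size?

For arbitrary classes the answer to (1) is negative. We consider halfspaces with $d$ parameters and log-concave priors, such as Gaussians or uniform distributions on convex bodies. Here the answer is positive. We prove that, for a log-concave random vector $W$ and nonnegative convex functions $g_i$ with means below one,

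$$\Pr\bigl(g_i(W)\le 1\text{ for all }i\bigr)\ \ge\ \prod_i\bigl(1-\mathbb E\,g_i(W)\bigr).$$

In particular, halfspaces of measures $1-\delta_i>1-1/e$ intersect in measure at least $\prod_i(1-e\delta_i)$, and the constant $e$ is optimal. The closest results we know are the inequalities of Khatri [9], Šidák [10], and Royen [11]. They lose no constant, but concern Gaussian measures and symmetric sets.

We answer (2) by a learner that stores $O(d+k\log(d+1))$ examples. From random examples alone, it finds a sample whose information content is within one nat of that of the best $k$ examples, or higher.

As for (3), the worst-case teaching time with feedback is unbounded for $\mu<2d$. For $\mu\ge 2d$ it is $\bigl(\Theta(\max\{1,d/\ln(\mu/d)\})\bigr)^{d/2}$. Geometrically, the case $\mu=\Theta(d)$ is the quantitative Helly problem of Bárány, Katchalski, and Pach [12]. After work of Naszódi [13] and Brazitikos [14], its order was recently determined by Friedland [15] (see also [16]), and we claim no novelty for that case. Our upper bound is sharp for every $\mu$, up to the constant in the base. The dependence on $\mu$ was asked for in [14].

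Section 2 describes the model. Section 3 proves the inequalities on information content. They are applied to teachers in Section 4 and to selective memory in Section 5. Section 6 lists open problems.

## 2. Preliminaries

A probability measure on $\mathbb R^d$ is *log-concave* if it has a density whose logarithm is concave. Such a density is bounded and is continuous in the interior of its support, where its barycenter lies. Conditioning on a convex set of positive measure preserves log-concavity. We write $t_+=\max\{t,0\}$ and $T^\circ=\{a\mid\langle a,w\rangle\le1\text{ for all }w\in T\}$.

We use three classical results.

* **Prékopa's theorem** [17]. Marginals of log-concave functions are log-concave. In particular, if $W$ is log-concave and $a\neq0$, then $\langle a,W\rangle$ has a log-concave density and a log-concave tail $y\mapsto\Pr(\langle a,W\rangle>y)$.
* **Grünbaum's inequality** (cf. [18]). Under a log-concave measure, every halfspace containing the barycenter has measure at least $1/e$.
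* **The Bourgain–Milman inequality** [19]. There is a $c_0>0$ such that $\operatorname{vol}T\cdot\operatorname{vol}T^\circ\ge(c_0/d)^d$ for every convex body $T\subseteq\mathbb R^d$ with $0$ in its interior.

Constants are absolute unless a dependence is indicated.

### 2.1. The Teaching Model

The *domain* $X$ is a set of $N\ge1$ instances $(a,b)\in(\mathbb R^d\setminus\{0\})\times\mathbb R$. A parameter $w\in\mathbb R^d$ defines the concept

$$c_w=\{(a,b)\in X\mid\langle a,w\rangle\ge b\}.$$

For example, instances of the form $((x,1),0)$ give the linear threshold functions on a set of points $x\in\mathbb R^{d-1}$.

The *prior* is a log-concave probability measure $P$ on $\mathbb R^d$. We put $P(c)=P\{w\mid c_w=c\}$. The concept class consists of all $c$ with $P(c)>0$. We fix a target $c^*$ in it and set $\ell=\ln(1/P(c^*))$.

Let $\mathcal X(c^*)$ be the set of the $N$ instances labeled according to $c^*$. Its elements are *examples* and its subsets are *samples*. Up to a null set, the parameters consistent with an example $z$ form a closed halfspace $H_z$. For a sample $S$ we write $V(S)=\bigcap_{z\in S}H_z$ and $P(S)=P(V(S))$.

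**Definition 1.** Let $\mu\in\{1,2,\dots\}\cup\{\infty\}$. The learner $\mathcal L_\mu$ memorizes the last $\mu$ examples, including the current one. It keeps its hypothesis if this is consistent with the current example. Otherwise it draws a concept consistent with its memory, with probabilities proportional to $P$. Its initial hypothesis is inconsistent with every example.

This is the learner of [3] with $P$ in place of the uniform distribution. Its hypothesis after each round is consistent with its memory.

A *teacher* presents one example per round. With feedback, its choice may depend on the history of the process. Without feedback, it presents a fixed sequence. The *teaching time* is the expected number of rounds until the hypothesis is $c^*$. Its infimum over all teachers is denoted by $E^+_\mu$ with feedback and by $E^-_\mu$ without.

**Definition 2.** The *information content* of a sample $S$ is $-\ln P(S)$. We set

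$$\rho(S)=\frac{P(S)}{P(c^*)},\qquad R_k=\min_{|S|\le k}\rho(S),\qquad \delta(z\mid S)=1-\frac{P(S\cup\{z\})}{P(S)}.$$

The sample $S$ is *$\varepsilon$-stable* if $\delta(z\mid S)\le\varepsilon$ for all $z\in\mathcal X(c^*)$.

A draw with memory $S$ hits the target with probability $1/\rho(S)$. The value $\delta(z\mid S)$ says how informative $z$ is for a learner who knows $S$.

**Fact 1.** *For $1\le k\le\mu<\infty$ we have $R_\mu\le E^+_\mu\le(k+1)R_k$. The lower bound holds however the $\mu$ memorized examples are selected.*

*Proof.* Given the past, every round succeeds with probability at most $1/R_\mu$. This proves the lower bound.

For the upper bound, let $S$ attain $R_k$. The teacher works in phases. In each phase it presents a counterexample to the current hypothesis and then the examples of $S$. The final hypothesis $h$ of a phase was drawn during that phase and is consistent with $S$.

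Every draw yields a concept $c$ with at most $P(c)/P(c^*)$ times the probability of $c^*$, and $c^*$ is never abandoned. Summing over the rounds of the phase, we get

$$\Pr(h=c)\le\frac{P(c)}{P(c^*)}\Pr(h=c^*).$$

Summing over the concepts consistent with $S$ gives $1\le R_k\Pr(h=c^*)$. So the expected number of phases is at most $R_k$. □

## 3. The Information Content of a Sample

In general, single examples say little about a sample. Consider the class consisting of the target $\{1,\dots,n\}$ and its $n$ co-singletons, with the uniform prior. The information contents of the $n$ single examples add up to less than one, whereas the whole sample has content $\ln(n+1)$. Moreover, forgetting any one example of the whole sample loses a full bit. We show that the first effect cannot occur in our setting, and that the second is limited by the dimension.

### 3.1. A Product Form of Markov's Inequality

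**Theorem 2.** *Let $W$ have a log-concave distribution $\nu$ on $\mathbb R^d$. Let $g_1,\dots,g_m\colon\mathbb R^d\to[0,\infty)$ be convex, with $\alpha_i=\mathbb E\,g_i(W)<1$. Then*

$$\Pr\bigl(g_1(W)\le1,\dots,g_m(W)\le1\bigr)\ \ge\ \prod_{i=1}^m(1-\alpha_i).$$

The idea is to send each value $g_i(W)$ through a channel with additive exponential noise. The number $-\ln(1-\alpha_i)$ is the capacity of this channel (cf. Verdú [20]). Paying for each constraint by an entropy resembles the entropy method of discrepancy theory (cf. Spencer [21]).

*Proof.* For $y\in\mathbb R^m$ let

$$F(y)=\nu\{w\mid g_i(w)\le y_i\text{ for all }i\}.$$

The pairs $(w,y)$ satisfying these inequalities form a convex set. By Prékopa's theorem, $\ln F$ is concave.

Let $\xi_1,\dots,\xi_m$ be exponential variables of mean one, independent of each other and of $W$. Put

$$Z_i=g_i(W)+(1-\alpha_i)\xi_i .$$

Then $\mathbb EZ=(1,\dots,1)$. Given $W=w$, the vector $Z$ has the density

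$$\kappa(y\mid w)=\prod_i\frac1{1-\alpha_i}\exp\Bigl(-\frac{y_i-g_i(w)}{1-\alpha_i}\Bigr)$$

on the set where $y_i\ge g_i(w)$ for all $i$, and density zero elsewhere. If $F(y)=0$, then $\kappa(y\mid w)=0$ for $\nu$-almost all $w$. Hence $F(Z)>0$ almost surely.

Let $q(y)=\exp(-\sum_iy_i)$, a probability density on $[0,\infty)^m$. Integrating first over $w$, we obtain

$$\mathbb E\,\frac{q(Z)}{\kappa(Z\mid W)F(Z)}=\int_{\{F>0\}}\frac{q(y)}{F(y)}\,F(y)\,dy\le1 .$$

By Jensen's inequality, $\mathbb E\ln F(Z)\ge\mathbb E\ln q(Z)-\mathbb E\ln\kappa(Z\mid W)$. Here

$$\mathbb E\ln q(Z)=-m,\qquad \mathbb E\ln\kappa(Z\mid W)=-m-\sum_i\ln(1-\alpha_i).$$

A second application of Jensen's inequality, now to $\ln F$, yields

$$\ln F(1,\dots,1)\ \ge\ \mathbb E\ln F(Z)\ \ge\ \sum_i\ln(1-\alpha_i).\qquad\square$$

**Corollary 3.** *Let $\nu$ be log-concave, and let $H_1,\dots,H_m$ be halfspaces with $\nu(H_i)=1-\delta_i$, where $\delta_i<1/e$. Then*

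$$\nu(H_1\cap\dots\cap H_m)\ \ge\ \prod_{i=1}^m(1-e\delta_i).$$

*No smaller constant can replace $e$ in this statement for all dimensions.*

*Proof.* Halfspaces of measure one can be omitted. Let $H=\{w\mid\langle a,w\rangle\le b\}$ have measure $1-\delta$, where $0<\delta<1/e$.

The tail $G(y)=\Pr(\langle a,W\rangle>y)$ is continuous and log-concave, and $G(b)=\delta$. A supporting line of $\ln G$ at $b$ gives

$$G(y)\le\delta e^{-\lambda(y-b)}\quad\text{for all }y.$$

We have $\lambda>0$, because $G(y)\to1$ as $y\to-\infty$. The function $g(w)=\bigl(1+\lambda(\langle a,w\rangle-b)\bigr)_+$ is convex and satisfies $\{g\le1\}=H$. Furthermore,

$$\mathbb E\,g(W)=\lambda\int_{b-1/\lambda}^\infty G(y)\,dy\le e\delta .$$

So Theorem 2 applies.

For optimality, let $\nu$ be uniform on a simplex. Let $H_i$ require that the $i$-th barycentric coordinate is at most $1/(d+1)$. These $d+1$ halfspaces meet in a single point, and $\delta_i=(d/(d+1))^d\to1/e$. □

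The next consequence is not needed for teaching. It extends the Gaussian correlation inequality [11] to all log-concave measures, for large sets and up to one dilation that does not depend on their number.

**Corollary 4.** *Let $\nu$ be log-concave, and let $K_1,\dots,K_m$ be closed convex sets with $K_i=-K_i$ and $\nu(K_i)\ge1/2$. Then $\nu\bigl(4\bigcap_iK_i\bigr)\ge\prod_i\nu(K_i)$.*

*Proof.* Let $\delta_i=1-\nu(K_i)$; we may assume $\delta_i>0$. Guédon [22] showed that $1-\nu(tK_i)\le\delta_i^{(t+1)/2}$ for $t\ge1$. Let $\|\cdot\|_i$ be the gauge of $K_i$, and put $g_i(w)=(\|w\|_i-1)_+/3$. Then $\{g_i\le1\}=4K_i$ and

$$\mathbb E\,g_i(W)\le\frac{2\delta_i}{3\ln(1/\delta_i)}\le\delta_i .$$

Apply Theorem 2. □

### 3.2. Forgetting One Example

We next show that a large sample always contains an example that is cheap to forget. The result plays the role that the sum of the leverage scores plays in [8].

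**Theorem 5.** *Every sample $S$ satisfies $\sum_{z\in S}\delta(z\mid S\setminus\{z\})\le2d$.*

*Proof.* If two examples have the same halfspace, deleting one of them does not decrease the sum. So we may assume that the halfspaces are distinct.

Let $W$ be distributed as $P$ conditioned on $V(S)$, with density $f$. Translate so that $\mathbb EW=0$. The halfspace of the $i$-th example $z_i$ can then be written as $\{w\mid\langle a_i,w\rangle\le1\}$. Put $Y_i=\langle a_i,W\rangle$ and $\delta_i=\delta(z_i\mid S\setminus\{z_i\})$.

*Claim 1.* If $\delta_i>0$, then $\lim_{\eta\downarrow0}\Pr(Y_i>1-\eta)/\eta\ge\delta_i/2$.

*Proof.* Let $\varphi$ and $G$ be the density and the tail of $\langle a_i,w\rangle$ under $P$ conditioned on $V(S\setminus\{z_i\})$. Since $G(1)=\delta_i\in(0,1)$, the density $\varphi$ is continuous at $1$. Since $G$ is log-concave, $\varphi/G$ is nondecreasing. Hence $\varphi(y)\le\varphi(1)/\delta_i$ for $y\le1$.

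The density of $Y_i$ is $\varphi/(1-\delta_i)$ on $(-\infty,1]$. So the limit in the claim equals $\beta=\varphi(1)/(1-\delta_i)$, and the nonnegative variable $1-Y_i$ has density at most $\beta/\delta_i$. Its mean is therefore at least $\delta_i/(2\beta)$. This mean equals one. □ (Claim 1)

*Claim 2.* $\sum_i\Pr(Y_i>1-\eta)\le d\eta+o(\eta)$ as $\eta\downarrow0$.

*Proof.* Let $s=1-\eta$, and let $v$ be a supergradient of $\ln f$ at $0$. Then

$$f(sw)\ge f(w)^sf(0)^\eta\ge f(w)e^{-\eta\langle v,w\rangle}.$$

Using $\mathbb EW=0$, we get

$$\Pr(Y_i\le s\text{ for all }i)=s^d\int_{V(S)}f(sw)\,dw\ \ge\ s^d\,\mathbb Ee^{-\eta\langle v,W\rangle}\ \ge\ s^d\ \ge\ 1-d\eta .$$

So the union of the events $\{s<Y_i\le1\}$ has probability at most $d\eta$.

Any two of these events intersect in probability $o(\eta)$. Indeed, if $a_i$ and $a_j$ are linearly independent, then $(Y_i,Y_j)$ has a bounded density. Otherwise the events are disjoint for small $\eta$, because $a_i\ne a_j$. The claim follows from Bonferroni's inequality. □ (Claim 2)

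The two claims together give $\sum_i\delta_i/2\le d$. □

### 3.3. Stable Samples

Call a sample $B$ with $|B|\le n$ *locally optimal for size $n$* if $P(B)$ cannot be decreased, within this size bound, by adding or exchanging one example.

**Lemma 6.** *There is a constant $c_1>0$ such that the following holds for every sample $B$.*

(1) *If $B$ is locally optimal for size $n$, then it is $2d/(n+1)$-stable.*

(2) *If $B$ is $\varepsilon$-stable and $\varepsilon\le1/6$, then $\rho(B)\le e^{4k\varepsilon}R_k$ for every $k$.*

(3) *If $B$ is $e^{-p}$-stable and $p\ge2$, then $\rho(B)\le e^{3p}\bigl(d/(c_1p)\bigr)^{d/2}$.*

Assertion (3) is a volume estimate of a known type. We prove it by the Laplace transform argument of Klartag and Milman [23].

*Proof.* (1) If $|B|<n$, then $\delta(z\mid B)=0$ for all $z$. Otherwise let $z\notin B$ and apply Theorem 5 to $B\cup\{z\}$. By local optimality, each of the $n+1$ terms is at least $\delta(z\mid B)$.

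For the other assertions, let $\nu$ be $P$ conditioned on $V(B)$.

(2) Let $S$ attain $R_k$. We have $1-e\varepsilon\ge e^{-4\varepsilon}$ for $0\le\varepsilon\le1/6$. Corollary 3 thus gives

$$P(S)\ge P(B)\,\nu(V(S))\ge P(B)\,e^{-4k\varepsilon}.$$

(3) Translate so that $W\sim\nu$ has mean zero. Let $f$ be its density and $M=\sup f$. Call a closed halfspace *large* if its $\nu$-measure is at least $1-e^{-p}$, and let $T$ be the intersection of all large halfspaces. By stability, $1/\rho(B)\ge\nu(T)$.

*Claim 1.* $T$ is bounded, and $\nu(T)\ge4^{-d}e^{-2p}M\operatorname{vol}T$.

*Proof.* Integrate $f((w+w_0)/2)\ge\sqrt{f(w)f(w_0)}$ over $w$, and let $f(w_0)$ tend to $M$. This gives $\int\sqrt f\le2^d/\sqrt M$.

Hence the bounded convex set $K=\{f\ge4^{-d}e^{-2p}M\}$ satisfies

$$1-\nu(K)\le2^{-d}e^{-p}\sqrt M\int\sqrt f\le e^{-p}.$$

Every closed halfspace containing $K$ is therefore large, and $T$ lies in the closure of $K$. □ (Claim 1)

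Put $\Lambda(\theta)=\ln\mathbb Ee^{\langle\theta,W\rangle}$ and $\lambda=p/4$. By Jensen's inequality, $\Lambda\ge0$.

*Claim 2.* $\Lambda\le2\lambda$ on $\lambda T^\circ$.

*Proof.* By Grünbaum's inequality, every large halfspace has the form $\{w\mid\langle a,w\rangle\le1\}$, and the tail $G$ of $\langle a,W\rangle$ satisfies $G(0)\ge1/e$. Also $G(1)\le e^{-p}$. For $y\ge1$, log-concavity gives

$$G(y)\le G(1)^yG(0)^{1-y}\le e^{-(p-1)y}\le e^{-2\lambda y}.$$

Since $\lambda\ge1/2$, it follows that

$$\mathbb Ee^{\lambda\langle a,W\rangle}\le e^\lambda+\int_1^\infty\lambda e^{\lambda y}G(y)\,dy\le e^\lambda+e^{-\lambda}\le e^{2\lambda}.$$

Finally, $T^\circ$ is the closed convex hull of these vectors $a$ and of $0$, and $\Lambda$ is convex and lower semicontinuous. □ (Claim 2)

Let $U$ be the interior of $(\lambda/2)T^\circ$. For $\theta\in U$ and $\theta'\in(\lambda/2)T^\circ$, convexity and Claim 2 give

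$$\langle\nabla\Lambda(\theta),\theta'\rangle\le\Lambda(\theta+\theta')-\Lambda(\theta)\le2\lambda .$$

Thus $\nabla\Lambda(\theta)\in4T$ and $\langle\nabla\Lambda(\theta),\theta\rangle\le p/2$.

The density $f(w)e^{\langle\theta,w\rangle-\Lambda(\theta)}$ has mean $\nabla\Lambda(\theta)$ and covariance $\nabla^2\Lambda(\theta)$. Its entropy is therefore at least $-\ln M-p/2$. Gaussians maximize the entropy for a given covariance, so

$$\det\nabla^2\Lambda(\theta)\ge(2\pi e)^{-d}M^{-2}e^{-p}.$$

By strict convexity, $\nabla\Lambda$ maps $U$ injectively onto a neighborhood of $0$. Hence $0$ is interior to $T$, and a change of variables yields

$$4^d\operatorname{vol}T\ge(p/8)^d\operatorname{vol}T^\circ\cdot(2\pi e)^{-d}M^{-2}e^{-p}.$$

By the Bourgain–Milman inequality,

$$(M\operatorname{vol}T)^2\ge e^{-p}\Bigl(\frac{c_0p}{64\pi ed}\Bigr)^d .$$

Together with Claim 1, this proves (3) with $c_1=c_0/(1024\pi e)$. □

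## 4. Teaching with Feedback

### 4.1. Varying the Memory Size

The teaching time is a minimum over teachers. The following theorem describes it, target by target, by a maximum. It shows that a target is hard to teach exactly when some sample leaves the learner far from it although no further example is informative.

**Theorem 7.** *Let $16d\le\mu<\infty$, and let $D_\mu$ be the maximum of $\rho(B)$ over all $2d/\mu$-stable samples $B$, of any size. Then*

$$e^{-8d}D_\mu\le R_\mu\le D_\mu\qquad\text{and}\qquad e^{-8d}D_\mu\le E^+_\mu\le(\mu+1)D_\mu .$$

*Proof.* A sample attaining $R_\mu$ is locally optimal, so $R_\mu\le D_\mu$ by Lemma 6(1). Lemma 6(2) with $k=\mu$ gives $D_\mu\le e^{8d}R_\mu$. Now use Fact 1. □

We turn to the worst case. For a fixed prior, let $\tau^+_\mu$ and $\tau^-_\mu$ be the suprema of $E^+_\mu$ and $E^-_\mu$ over all finite domains and targets.

**Theorem 8.** *There are constants $c,C>0$ such that the following holds for every $d$ and every log-concave prior.*

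(1) *If $2d\le\mu<\infty$ and $\Gamma=\max\{1,d/\ln(\mu/d)\}$, then $(c\Gamma)^{d/2}\le\tau^+_\mu\le(C\Gamma)^{d/2}$.*

(2) *If $\mu<2d$, then $\tau^+_\mu=\infty$.*

(3) *If $d\ge3$, then $\tau^-_\mu=\infty$ for every $\mu$, including $\mu=\infty$.*

*Proof.* We begin with the upper bound in (1). A sample attaining $R_{8\mu}$ is $d/(4\mu)$-stable by Lemma 6(1). Lemma 6(3) with $p=\min\{\ln(4\mu/d),2d\}\ge2$ gives

$$R_{8\mu}\le e^{6d}(\Gamma/c_1)^{d/2}.$$

By Theorem 5, deleting a least informative example shows that $R_{j-1}\le R_j\cdot j/(j-2d)$ for $j>2d$. Hence

$$R_\mu\le R_{8\mu}\binom{8\mu}{2d}\Big/\binom{\mu}{2d}\le(8e)^{2d}e^{6d}(\Gamma/c_1)^{d/2}.$$

Apply this estimate with $k=\min\{\mu,\lceil de^d\rceil\}$ in place of $\mu$, which does not change $\Gamma$. The factor $k+1$ in Fact 1 is then absorbed by $C^{d/2}$.

All lower bounds use one construction. Translate so that $0$ is interior to the support of $P$. For a finite set $U$ of unit vectors let $K(U)=\{w\mid\langle u,w\rangle\le1\text{ for all }u\in U\}$, and suppose that $K(U)$ is bounded. Take the domain $\{(u,r)\mid u\in U\}$ with $r>0$, and the empty concept as target. Its parameter set is $rK(U)$. The density of $P$ is positive and continuous at $0$, so Fatou's lemma gives

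$$\liminf_{r\downarrow0}R_k\ \ge\ \min_{U'\subseteq U,\ |U'|\le k}\frac{\operatorname{vol}K(U')}{\operatorname{vol}K(U)}.\tag{$*$}$$

By choosing $U$ dense enough in the sphere, we can make $\operatorname{vol}K(U)$ arbitrarily close to the volume $v_d\le(2\pi e/d)^{d/2}$ of the unit ball.

The lower bound in (1) now follows from a classical volume estimate [24, 25], which we recover from Corollary 3. Let $\gamma$ be the centered Gaussian measure with covariance $\sigma^2I$, where $1/(2\sigma^2)=\ln(4\mu/d)$. Each halfspace $\{\langle u,w\rangle\le1\}$ misses $\gamma$-measure at most $d/(4\mu)\le1/8$. For $|U'|\le\mu$ we get $\gamma(K(U'))\ge e^{-d}$, and so

$$\operatorname{vol}K(U')\ge e^{-d}\bigl(\pi/\ln(4\mu/d)\bigr)^{d/2}.$$

Since $\ln(4\mu/d)\le3\ln(\mu/d)$ and $E^+_\mu\ge1$, the bound follows from $(*)$ and Fact 1.

For (2), let $U$ consist of the $2d$ signed coordinate vectors. Then $K(U')$ has infinite volume for every proper subset $U'$.

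For (3), let $S_t$ be the set of examples in the first $t$ rounds of a teacher without feedback. In these rounds, a concept $c$ consistent with $S_t$ is never abandoned. Every draw selects it with exactly $P(c)/P(c^*)$ times the probability of $c^*$. The target is thus reached by round $t$ with probability at most $1/\rho(S_t)$. Therefore

$$E^-_\mu\ge\sum_{t\ge1}(1-1/R_t).$$

A halfspace $\{\langle u,w\rangle\le1\}$ cuts a cap of angular radius at most $\sqrt{2\eta}$ from the sphere of radius $1+\eta$. The relative area of this cap is at most $C_d\eta^{(d-1)/2}$, where $C_d$ depends only on $d$. Put $\eta_t=(2C_dt)^{-2/(d-1)}$. If $|U'|\le t$, then $K(U')$ contains the unit ball and at least half of the sphere of radius $1+\eta_t$. Hence $\operatorname{vol}K(U')\ge(1+\eta_t)v_d$.

By $(*)$, every partial sum of $\sum_t\eta_t/(1+\eta_t)$ is a lower bound for $\tau^-_\mu$. This series diverges for $d\ge3$. □

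For the uniform prior and infinite memory, feedback saves at most a factor of two [3, Lemma 12]. In our setting with $d\ge3$, it makes the difference between bounded and unbounded teaching time.

### 4.2. Greedy Teachers

Fix an order on the labeled instances for breaking ties. The *greedy sequence* $z_1,z_2,\dots$ from a sample $B$ is defined as follows. With $B_t=B\cup\{z_1,\dots,z_t\}$, the example $z_{t+1}$ maximizes $\delta(z\mid B_t)$ among the examples not yet chosen. Once all examples are chosen, $B_t$ stays constant.

In the usual analysis of greedy covering, the excess of $P(B_t)$ over the optimum shrinks geometrically. Here the *logarithm* of their ratio does so, as in greedy maximization of weakly submodular functions [26].

**Lemma 9.** *Let $k\ge1$ and $\Delta=\max\{1,\ln(\rho(B)/R_k)\}$. Then*

$$\rho(B_t)\le eR_k\qquad\text{for all }t\ge6\Delta+4k\ln\Delta .$$

*There is a constant $C_2$ such that $t\ge C_2k\ln(d+1)$ suffices whenever $B$ is $1/8$-stable.*

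*Proof.* Put $\Delta_j=\ln(\rho(B_j)/R_k)$ and $\varepsilon_j=\max_z\delta(z\mid B_j)$. Then $\Delta_{j+1}\le\Delta_j-\varepsilon_j$, and $B_j$ is $\varepsilon_j$-stable. If $\varepsilon_j\le1/6$, Lemma 6(2) gives $\varepsilon_j\ge\Delta_j/(4k)$. So every step satisfies

$$\Delta_{j+1}\le\Delta_j-\frac16\qquad\text{or}\qquad\Delta_{j+1}\le\Bigl(1-\frac1{4k}\Bigr)\Delta_j .$$

If $\Delta_t>1$, there were fewer than $6\Delta$ steps of the first kind and fewer than $4k\ln\Delta$ of the second. This proves the first statement.

Now let $B$ be $1/8$-stable. Lemma 6(2) gives $\Delta\le k$. Lemma 6(3) with $p=2$ gives $\ln\Delta=O(\ln(d+1))$. The second statement follows. □

The *greedy teacher started from $B$* first presents $B$. It then follows the greedy sequence up to the first $t$ with $\rho(B_t)\le t$. Afterwards it presents arbitrary counterexamples.

**Theorem 10.** *For the learner $\mathcal L_\infty$, the greedy teacher has teaching time*

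(1) $O\bigl(\ell+E^+_\infty\ln(\ell+2)\bigr)$ *when started from the empty sample;*

(2) $O\bigl(d+E^+_\infty\ln(d+1)\bigr)$ *when started from a sample that is locally optimal for size $16d$.*

*Proof.* In the last stage, every round succeeds with probability at least $1/t$. The teaching time is therefore at most $|B|+2t$.

Consider any teacher with finite teaching time $E$, and let $k=\lfloor2E\rfloor$. By Markov's inequality, it succeeds within $k$ rounds with probability at least $1/2$. Each of these rounds contributes at most $1/R_k$. Hence $R_k\le2k\le4E$.

The greedy stage has thus ended once $t$ is at least both $4eE$ and the threshold of Lemma 9. For (1) we use $\Delta\le\max\{1,\ell\}$. For (2) we use that $B$ is $1/8$-stable by Lemma 6(1). □

For the uniform prior on an arbitrary class we have $\ell=\ln|\mathcal C|$, and the hardness result of [3] concerns a factor of order $\ell$. Theorem 10(1) replaces this factor by $\ln\ell$, at an additive cost of $\ell$. The bound in (2) does not involve the domain or the prior at all.

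## 5. Learners with Selective Memory

Now we remove the teacher. In each round the learner receives an independent, uniformly random example from $\mathcal X(c^*)$. Its memory has two parts: a *core* for highly informative examples and a *reserve* for the best of the others.

**Definition 3.** The *selective learner with reserve size $n$* works as follows.

*Current state:* Core $B$ with $|B|<32d$, reserve $Q$ with $|Q|\le n$, hypothesis $h$. Initially $B=Q=\emptyset$, and $h$ is inconsistent with every example.

*Input:* Example $z$.

1. **If** $\delta(z\mid B)>1/8$ **then** add $z$ to $B$. If now $|B|=32d$, delete an example $y\in B$ that minimizes $\delta(y\mid B\setminus\{y\})$.
2. Form the greedy sequence from $B$, using only the examples in $Q\cup\{z\}$. Let $Q$ consist of its first $n$ members, or of all of them if there are fewer.
3. **If** $z$ is inconsistent with $h$ **then** draw $h$ from the concepts consistent with $B\cup Q\cup\{z\}$, with probabilities proportional to $P$.

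This learner holds at most $32d+n$ examples at a time. Its decisions depend only on the prior, the examples it holds, and its hypothesis.

**Theorem 11.** *Let $k\ge1$ and $n=\lceil C_2k\ln(d+1)\rceil$. For every log-concave prior, every domain, and every target, the following holds.*

(1) *After at most $N(15\ell+n)$ rounds in expectation, the memory of the selective learner satisfies $\rho(B\cup Q)\le eR_k$ forever.*

(2) *The expected time until the learner reaches the target is at most*

$$N\,(15\ell+n+eR_k)\ \le\ N\,(15\ell+n+eE^+_k).$$

*Proof.* The core settles first, and then the reserve.

*Claim 1.* After at most $15\ell N$ rounds in expectation, the core is $1/8$-stable and never changes again.

*Proof.* An insertion multiplies $P(B)$ by at most $7/8$. By Theorem 5, a deleted example $y$ satisfies $\delta(y\mid B\setminus\{y\})\le1/16$. So a deletion multiplies $P(B)$ by at most $16/15$. Each change of the core therefore multiplies $P(B)$ by at most $14/15\le e^{-1/15}$.

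Since $P(B)\ge P(c^*)=e^{-\ell}$, there are at most $15\ell$ changes. While $B$ is not $1/8$-stable, each round causes a change with probability at least $1/N$. A $1/8$-stable core accepts no example. □ (Claim 1)

Fix the final core $B$. Let $z_1,\dots,z_{n'}$, where $n'=\min\{n,N\}$, be the beginning of the greedy sequence from $B$ formed with *all* examples.

*Claim 2.* After at most $nN$ further rounds in expectation, $Q=\{z_1,\dots,z_{n'}\}$ forever.

*Proof.* If a set of examples contains $z_1,\dots,z_j$, then its greedy sequence from $B$ begins with $z_1,\dots,z_j$. So once $Q$ contains these examples, it keeps them. For $j<n'$, it also takes up $z_{j+1}$ when this example next arrives. The expected waiting time is $N$. □ (Claim 2)

Lemma 9 now gives $\rho(B\cup Q)\le eR_k$, which proves (1).

From then on, a wrong hypothesis is contradicted with probability at least $1/N$ per round. The resulting draw succeeds with probability at least $1/(eR_k)$. This adds at most $eNR_k$ rounds in expectation. The last inequality in (2) is Fact 1. □

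The factor $N$ is the waiting time for one particular example, which a teacher could present at once. A learner whose memory is a queue has to wait much longer, because it needs all the right examples at the same time.

**Fact 12.** *For every $d$ and $N\ge2d$ there are a prior, a domain of size $N$, and a target with the following property. On random examples, a selective learner with memory $O(d\ln(d+1))$ needs $O(d^2N\ln N)$ rounds in expectation, whereas $\mathcal L_\mu$ with finite $\mu$ needs at least $\frac16(N/\mu)^{2d}$.*

*Proof.* Let $P$ be uniform on $[-1,1]^d$, and put $r=N^{-2d}$. Let $2d$ examples define the cube $[-r,r]^d$ of target parameters. Let the halfspaces of all other examples contain $[-1,1]^d$. Then $R_{2d}=1$ and $\ell=2d^2\ln N$. Theorem 11 with $k=2d$ gives the first statement.

In a given round, the queue contains all $2d$ facets of the small cube with probability at most $(\mu/N)^{2d}$. If one is missing, a draw succeeds with probability at most $2r$. So each round is the first successful one with probability at most $q=3(\mu/N)^{2d}$. The expected time is therefore at least $1/(2q)$. □

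## 6. Conclusions and Future Work

For halfspaces under log-concave priors, the information content of a sample is governed by two inequalities. Uninformative examples add up to at most a constant times the sum of their contents (Corollary 3). The fractions of probability excluded by just one example, each taken relative to the rest of the sample, add up to at most $2d$ (Theorem 5). Because of them, decisions about single examples suffice both for teaching and for selecting a memory.

Several questions remain. We do not know whether the factor $\ln(d+1)$ in Theorems 10 and 11 is necessary. It is conceivable that a learner with memory $O(d+k)$ that simply forgets its least informative example already competes with the best $k$ examples. The factor $e^{8d}$ in Theorem 7 may also be improvable.

Our teachers and learners use exact values of $\delta(z\mid S)$. We have counted rounds and stored examples, but not running time. Versions that estimate these values by sampling should be analyzed.

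Finally, the co-singleton class shows that the two inequalities do not hold for arbitrary classes and priors. It would be interesting to characterize the concept classes that admit a prior for which they do.
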